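# Universality of the Inverse Anti-k-centrum Problem on Cycles with Variable Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse anti-$k$-centrum problem on an unweighted cycle with $M$ vertices, positive edge lengths are changed at least cost until a given vertex minimizes the sum of its $k$ smallest distances. Pham and Nguyen reduced this problem to linear programming. We ask which linear programs arise. We show that every nonempty rational polytope is affinely isomorphic to the optimal set of an instance with unit costs in which lengths can only increase. With $k$ part of the input, the decision version is P-complete. We then determine, up to multiplicative and additive constants, the largest $n$ for which all feasible $n\times n$ systems with coefficients $0,\pm1$ and bounded variables can be realized with given $M$ and $k$. It is $\omega=\min_{r\ge1}\max\{r,\operatorname{dist}(rk,M\mathbb Z)\}$ for arbitrary nonnegative costs and $\min\{k,M/k\}$ for unit costs. Finally, a feasible instance with integer data at most $U$ can be solved in expected time $\widetilde O(M\omega^2\log(MU/\varepsilon))$, with additive error $\varepsilon$ both in the cost and in the optimality of the vertex.

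## 1. Introduction

An inverse location problem starts from a facility whose position is already fixed. It asks for the cheapest change of the network that makes this position optimal. Many of the usual objectives are ordered median functions; see Nickel and Puerto [12].

Burkard et al. [2] introduced the inverse median problem. They later solved the inverse 1-median problem on a cycle with variable vertex weights in quadratic time [3]. Bonab et al. [1] treated inverse $p$-median problems with variable edge lengths. Gassner [8] studied convex ordered median functions on trees and gave a polynomial algorithm for the unweighted inverse $k$-centrum problem.

Pham and Nguyen [13] considered the anti-$k$-centrum function, which adds up the $k$ smallest distances. They proved that the inverse problem with variable edge lengths is NP-hard on trees. On an unweighted cycle with $M$ vertices they reduced it to at most two linear programs. They also found combinatorial methods for $k=2$, for $k=3$, and for $k=M$ with uniform costs and one direction of modification. The rows of their constraint matrices are differences of cyclic shifts of a single vector $(1,2,3,\dots,3,2,1,0,\dots,0)$, so one might expect comparable methods for every $k$.

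On the other hand, some special linear programs are known to encode all others. Itai [9] proved this for two-commodity flows, and Ding et al. [5] obtained a nearly linear version of his reduction. De Loera and Onn [4] represented every rational polytope as a three-way transportation polytope. Průša and Werner [14] proved a similar theorem for the local marginal polytope. In the flow reductions the network is designed to fit the given program. On a cycle, the two integers $M$ and $k$ determine the whole constraint matrix.

We ask how much of linear programming a cycle can express, and how this depends on $M$ and $k$. To our knowledge the question has not been studied. It turns out that cycles express every rational polytope, even with uniform costs and only increases. For given $M$ and $k$ and general costs, the answer depends on how well $k/M$ is approximated by fractions with small denominators. The cases $k=2,3,M$ of [13] correspond to the fractions $0/1$ and $1/1$. For uniform costs this arithmetic dependence disappears, and the answer is governed by $\min\{k,M/k\}$.

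Section 2 fixes the notation and makes the question precise. Section 3 proves the universality theorem and derives P-completeness for $k$ part of the input. Section 4 shows that the requirements of this theorem on $M$ and $k$ are best possible up to constant factors. It also combines a sparse formulation with the algorithm of Dong et al. [7] to solve feasible instances to high accuracy, in nearly linear expected time when $\omega$ is bounded.

## 2. Preliminaries and problem formulation

Consider a cycle with $M\ge3$ vertices of weight 1 and consecutive edges $e_j$, $j\in\mathbb Z_M$. Let $2\le k\le M$. For a point of the cycle, let $f$ be the sum of its $k$ smallest distances to the vertices. A minimizer of $f$ is an *anti-$k$-centrum*.

An *instance* consists of a vertex $v^*$, lengths $\ell_j$, bounds $\bar p_j,\bar q_j\ge0$ and costs $c_j^+,c_j^-\ge0$. We assume $\bar q_j<\ell_j$, so that lengths stay positive. A modification $0\le p\le\bar p$, $0\le q\le\bar q$ is *feasible* if $v^*$ is an anti-$k$-centrum for the lengths $\tilde\ell=\ell+p-q$. The cost $\sum_j(c_j^+p_j+c_j^-q_j)$ is to be minimized. The instance is *uniform-cost* if all $c_j^\pm$ equal 1, and *increase-only* if $\bar q=0$.

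Put
$$m=\lfloor k/2\rfloor,\qquad \theta=k-2m,\qquad m'=m+\theta .$$
Let $a_t=\min\{t+1,k-1-t\}$ for $0\le t\le k-2$, and let $a_t=0$ for all other integers $t$. Define the circulant matrix $A$ by $A_{ij}=a_{(i-j)\bmod M}$.

Let $P_i$ be the path with edges $e_{i-k+2},\dots,e_i$. Then $(A\tilde\ell)_i$ is the sum of the distances along $P_i$ from a middle vertex of $P_i$ to its $k$ vertices. We number the edges so that $v^*$ is a middle vertex of $P_0$ and, for even $k$, also of $P_1$. In this notation the results of [13, Section 4.1] read as follows.

**Proposition 2.1** (Optimality criterion [13]). *The minimum of $f$ equals $\min_i(A\tilde\ell)_i$. The vertex $v^*$ is an anti-$k$-centrum if and only if this minimum is attained at $i=0$ or, for even $k$, at $i=1$.*

Write $s_i(w)=(Aw)_i-(Aw)_0$. For odd $k$ the inverse problem is the linear program
$$\min\ \sum_j(c_j^+p_j+c_j^-q_j)\quad\text{s.t.}\quad s_i(\ell+p-q)\ge0\ \ (i\in\mathbb Z_M),\quad 0\le p\le\bar p,\quad 0\le q\le\bar q. \tag{2.1}$$
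For even $k$ one takes the better of (2.1) and the same program with the numbering shifted by one.

**Lemma 2.2.** *For every vector $w$ and every $i\in\mathbb Z_M$,*
$$(Aw)_i-2(Aw)_{i-1}+(Aw)_{i-2}=w_i-w_{i-m}-w_{i-m'}+w_{i-k}. \tag{2.2}$$
*The numbers $a_t$ sum to $m'$ over each residue class modulo $m$, and to $m$ over each residue class modulo $m'$.*

*Proof.* We have $\sum_ta_tX^t=(1+X+\dots+X^{m-1})(1+X+\dots+X^{m'-1})$. Multiplication by $(1-X)^2$ gives (2.2). Reduction modulo $X^m-1$ or $X^{m'}-1$ gives the two sums. $\square$

Let $\|x\|$ denote the distance from an integer $x$ to the nearest multiple of $M$. Define
$$\omega=\omega(M,k)=\min_{r\in\mathbb Z,\ r\ge1}\max\{r,\|rk\|\},\qquad \mu=\mu(M,k)=\min\{k,M/k\}.$$

**Lemma 2.3.** *We have $\mu/2\le\omega\le\min\{k,\sqrt M\}$.*

*Proof.* Either $r\ge M/(2k)$, or $\|rk\|=rk\ge k$. This gives the lower bound. Taking $r=1$ gives $\omega\le k$. By Dirichlet's approximation theorem, some $r\le\sqrt M$ has $\|rk\|\le\sqrt M$. $\square$

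**Definition 2.4.** A *standard polytope of order $n$* is a possibly empty set
$$\mathcal P=\{\xi\in\mathbb R^n: B\xi=b,\ 0\le\xi\le\bar\xi\},\qquad B\in\{0,\pm1\}^{n\times n},\quad b\in\mathbb Z^n,\quad \bar\xi\in\mathbb Z_{\ge0}^n.$$
An instance *realizes* a nonempty polytope in $\mathbb R^n$ if the projection of its set of optimal length vectors to some $n$ distinct *marked* edges is a translate of the polytope.

Let $\nu(M,k)$ be the largest $n$ such that every nonempty standard polytope of order $n$ is realized by an instance with parameters $M,k$. Let it be 0 if there is no such $n$. Define $\nu_1(M,k)$ in the same way with uniform-cost instances.

Our aim is to determine the order of growth of $\nu$ and $\nu_1$.

## 3. Complexity result for the inverse anti-k-centrum problem on cycles

**Theorem 3.1** (Universality). *There is an absolute constant $c_0$ with the following properties. Let $\mathcal P$ be a standard polytope of order $n$.*

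(1) *If $\omega(M,k)\ge c_0n$, one can construct an instance with parameters $M,k$ and integer data, an integer $C$, and $n$ marked edges, such that every feasible modification costs at least $C$. The lengths of the marked edges map the feasible modifications of cost $C$ bijectively onto a translate of $\mathcal P$.*

(2) *If $\mu(M,k)\ge2c_0n$, the instance can be chosen uniform-cost and increase-only. The coordinates $\xi_1,\dots,\xi_n$ are then the increases of the marked edges.*

The proof has three steps. We draw the equations of $\mathcal P$ on a grid, express the drawing through two difference operators, and wind it around the cycle.

### 3.1. Linear systems on a grid

**Definition 3.2.** A *grid system of size $N_0$* has real unknowns $z(i,j)$, $1\le i,j\le N_0$, which must vanish on the boundary of the square. Its constraints have the forms

(a) $z(i+1,j)-z(i,j)\in I$, where $I$ is a compact interval with integer endpoints;

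(b) $z(i,j+1)=z(i,j)$;

(c) $z(i,j)+z(i+1,j+1)=2z(i+1,j)$.

Each constraint involves an interior point, and each adjacent pair carries at most one constraint of type (a) or (b). The unit squares carrying (c) are pairwise disjoint, and their sides carry neither (a) nor (b).

We call (b), and (a) with $I=\{0\}$, *equalities*. A *wire* is a set of grid points connected by equalities.

**Lemma 3.3.** *For every standard polytope $\mathcal P$ of order $n$ there is a grid system of size $O(n)$ with $n$ marked constraints of type (a), having intervals $[0,\bar\xi_i]$, whose left-hand sides map its solutions bijectively onto $\mathcal P$. Every solution satisfies $|z|\le\sum_i\bar\xi_i$.*

*Proof.* Consider first a system of midpoint equations $x+y=2w$. Draw its variable–equation incidence graph in a square, together with curves that join some variables to prescribed terminals on the sides.

Crossings can be removed by a linear analogue of the planar crossover for Boolean circuits [11]. Cut both curves at a crossing, which splits each of their variables in two. Call the four ends $x,y,x',y'$ in cyclic order. Put a new variable $w$ at the crossing and add
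$$x+y=2w,\qquad y+x'=2w,\qquad y'+x=2w.$$
Each equation can be drawn in the angle between two consecutive ends. Together they say exactly that $x'=x$, $y'=y$ and $w=(x+y)/2$.

A drawing without crossings can be traced on a sufficiently fine grid. The equations become well separated squares of type (c), and the variables become disjoint wires leading to the appropriate corners. The cyclic order at an equation is no obstacle, because $x$ and $y$ are interchangeable. The grid stays connected when the sides of these squares are deleted. Hence a forest of equalities attaches every unused point to exactly one wire.

We apply this to three fixed systems, one for each $\epsilon\in\{0,\pm1\}$. Each has a variable $\sigma$ with a terminal on the left and a variable $\sigma'$ with a terminal on the right. It also has variables $o$ and $\xi$, each with terminals at the top and the bottom.

- For $\epsilon=1$ the equations are $\sigma+\xi=2w$ and $\sigma'+o=2w$.
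- For $\epsilon=-1$ the roles of $\xi$ and $o$ are exchanged.
- For $\epsilon=0$ there is no equation, and $\sigma,\sigma'$ are the same variable.

We obtain three grid blocks of a common constant size, with terminals in the same positions. In each block $\sigma,o,\xi$ are unrestricted and determine all other values, and $\sigma'=\sigma+\epsilon(\xi-o)$.

Arrange $n\times n$ blocks, using $\epsilon=B_{ri}$ in row $r$ and column $i$, and join matching terminals by equalities. In a margin of constant width, connect the leftmost terminals and the top terminals $o$ to the boundary. Lead the wire $\xi$ of column $i$ to a point immediately to the right of its wire $o$, and put the marked constraint with $I=[0,\bar\xi_i]$ between the two wires. Connect the last terminal of row $r$ to the right boundary through a constraint (a) with $I=\{-b_r\}$. Attach the unused points as before, in the same way along each side.

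The marked differences $\xi_1,\dots,\xi_n$ now determine $z$, and the only restrictions on them are $B\xi=b$ and $0\le\xi\le\bar\xi$. Every value of $z$ is a convex combination of 0, the $\xi_i$, and partial sums of rows of $B\xi$. This proves the bound. $\square$

### 3.2. Formulation by two difference operators

Points of $\mathbb Z^2$ are called *cells*. For $u\colon\mathbb Z^2\to\mathbb R$ let $Xu(x,y)=u(x-1,y)$ and $Yu(x,y)=u(x,y-1)$. Put
$$Y'=X^\theta Y,\qquad H=(1-X)^2,\qquad V=(1-Y)(1-Y').$$
A *line* is a column $\{x=x_0\}$ or, only when $\theta=1$, a diagonal $\{x-y=x_0\}$.

**Definition 3.4.** Let $N\ge6$ and $Q=\{2,\dots,N\}^2$. A *pattern of size $N$* consists of a set $\mathcal L$ of lines, a set $Q^+\subseteq Q$, and a nonempty compact interval $I_\zeta$ with integer endpoints for each cell $\zeta$, where $I_\zeta=\{0\}$ outside $Q$. A *solution* is a finitely supported function $u$ with
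$$Hu(\zeta)\in I_\zeta\ \text{ for all }\zeta,\qquad Vu=0\ \text{ on every line of }\mathcal L,\qquad Vu\ge0\ \text{ on }Q^+.$$

**Lemma 3.5.** *Let $\theta\in\{0,1\}$. For every standard polytope $\mathcal P$ of order $n$ there is a pattern of size $O(n)$ with distinct cells $\zeta_1,\dots,\zeta_n\in Q$ such that $I_{\zeta_i}=[0,\bar\xi_i]$ and $u\mapsto(Hu(\zeta_i))_i$ maps its solutions bijectively onto $\mathcal P$.*

*Proof.* We simulate the grid system of Lemma 3.3. At first we prescribe intervals only at the cells where they are needed.

*Case 1: $\theta=1$.* Write $u(x,y)=W(x,d)$ with $d=x-y$. In the coordinates $(x,d)$,
$$Vu=W(x,d)-W(x-1,d)-W(x,d+1)+W(x-1,d+1),$$
$$Hu=W(x,d)-2W(x-1,d-1)+W(x-2,d-2).$$
Let $\mathcal L$ consist of the columns $x\not\equiv0$ and the diagonals $d\not\equiv2\pmod3$. For finitely supported $u$, the function $Vu$ vanishes on column $x$ exactly when $W(x,\cdot)=W(x-1,\cdot)$. It vanishes on diagonal $d$ exactly when $W(\cdot,d)=W(\cdot,d+1)$. The line conditions therefore say that
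$$W(x,d)=z(\lfloor x/3\rfloor,\lfloor d/3\rfloor)$$
for a finitely supported $z$. The values of $Hu$ include the following.

| $(x,d)$ | $Hu$ |
|---|---|
| $(3i+3,\,3j+2)$ | $z(i+1,j)-z(i,j)$ |
| $(3i+2,\,3j+3)$ | $z(i,j+1)-z(i,j)$ |
| $(3i+4,\,3j+3)$ | $z(i+1,j+1)-2z(i+1,j)+z(i,j)$ |

Thus each constraint (a), (b) or (c) is an interval condition at one cell. We also impose an equality between any two adjacent points of $\mathbb Z^2$ of which neither is an interior point of the grid. Since the support is finite, this forces $z=0$ on the boundary and outside. Take $Q^+=\emptyset$.

*Case 2: $\theta=0$.* Let $\mathcal L$ consist of the even columns. As $V=(1-Y)^2$, the line conditions say that $u$ vanishes on these columns. Impose $Hu(4i+3,y)=0$ for all $i,y$. This means that
$$u(4i+1,y)=-u(4i+3,y)=:G(i,y).$$
Three kinds of conditions on $G$ are now available.

- We can require $G(i,y)=0$, since $Hu(4i+2,y)=-2G(i,y)$.
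- We can require $G(i+1,y)-G(i,y)\in I$, since this difference is $Hu(4i+5,y)$.
- We can require $G$ to be *straight at $(i,y)$*, meaning $G(i,y-1)+G(i,y+1)=2G(i,y)$. For this we put $(4i+1,y+1)$ and $(4i+3,y+1)$ into $Q^+$, which gives two opposite inequalities.

A *reflection at $(i,y)$* requires $G$ to be zero and straight there, so that $G(i,y+1)=-G(i,y-1)$. Represent $z(i,j)$ by $G(2i,8j)$, and translate the constraints at $(i,j)$ as follows.

For (a), require $G(2i+1,8j)=G(2i,8j)$ and $G(2i+2,8j)-G(2i+1,8j)\in I$.

For (b), put reflections at $(2i,8j+t)$ for $t=1,3,5,7$.

For (c), require $G(2i+1,8j)=G(2i,8j)$ and $G(2i+1,8j+8)=G(2i+2,8j+8)$. Make $G$ straight at $(2i+1,8j+t)$ for $1\le t\le7$. Then
$$G(2i+1,8j+4)=\tfrac12\bigl(z(i,j)+z(i+1,j+1)\bigr).$$
Reflections at $(2i+2,8j+1)$ and $(2i+2,8j+3)$ give $G(2i+2,8j+4)=z(i+1,j)$. Require these two horizontally adjacent values to be equal.

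By Definition 3.2, different constraints use different auxiliary points. Require $G=0$ at all unused points and at the points representing the boundary. Every solution $z$ then extends to exactly one $G$, and every admissible $G$ arises in this way.

In both cases $|u|\le\sum_i\bar\xi_i$ for every solution. Moreover, a square of side $O(n)$ contains $Q^+$, the cells assigned to constraints of type (a), and every cell where $Hu$ can be nonzero. Translate the construction so that this square is $Q$. Give the remaining cells of $Q$ the interval $[-4\sum_i\bar\xi_i,\,4\sum_i\bar\xi_i]$, and all cells outside $Q$ the interval $\{0\}$. This excludes no solution. $\square$

### 3.3. Construction of the instance on a cycle

Map the cells to $\mathbb Z_M$ by $\pi(x,y)=x+my$. For finitely supported $u$ put $\widehat u_j=\sum_{\pi(\zeta)=j}u(\zeta)$. Under this map $X,Y,Y'$ become the cyclic shifts by $1,m,m'$. Since $A$ commutes with cyclic shifts, (2.2) gives
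$$A\,\widehat{Hu}=\widehat{Vu}. \tag{3.1}$$

**Lemma 3.6.** *Consider a pattern of size $N$ for $\theta=k-2m$, and assume $\omega(M,k)>15N$. Then $\pi$ is injective on $Q$, and there are an instance with integer data, an integer $C$ and an integer vector $\ell^0$ such that:*

(1) *every feasible modification costs at least $C$;*

(2) *the feasible modifications of cost $C$ correspond bijectively to the solutions $u$ of the pattern, through $\tilde\ell=\ell^0+\widehat{Hu}$.*

*If also $M\ge kN$, the instance can be chosen uniform-cost and increase-only.*

*Proof.* Let
$$R=\{-N,\dots,2N+1\}\times\{0,\dots,N+3\},\qquad R^*=\{-N,\dots,3N+5\}\times\{0,\dots,3N+11\}.$$
We claim that $\pi$ is injective on $R^*$. Otherwise $x+my\equiv0\pmod M$ for some $(x,y)\ne(0,0)$ with $|x|,|y|\le5N$. Since $M\ge k\ge\omega>15N$, we have $y\ne0$. But $yk\equiv-2x+\theta y$, so $\omega\le15N$, a contradiction.

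Suppose that $u$ has finite support and $Hu$ is supported in $Q$. Then $u$ is supported in $\{2,\dots,N-2\}\times\{2,\dots,N\}$, so $Vu$ is supported in
$$Q'=\{2,\dots,N\}\times\{2,\dots,N+2\}.$$
Without changing the solutions, we may therefore delete from $\mathcal L$ all lines that miss $Q'$, and then add the columns $0,1,N+1,N+2$. For $L\in\mathcal L$ let $L^\circ$ be its part in the rows $1\le y\le N+3$. Put
$$Z=\{(0,0)\}\cup Q^+\cup\bigcup_{L\in\mathcal L}L^\circ .$$
Then $Z\subseteq R$ and $(1,0)\in R\setminus Z$.

*The lengths.* Let $D$ be the largest absolute value of an interval endpoint. Put $K=k^2D+1$ and $h=N+4$, and define
$$\psi=\Bigl(\sum_{t=0}^{h-1}Y^t\Bigr)\Bigl(\sum_{t=0}^{h-1}Y'^{\,t}\Bigr)\mathbf 1_Z,\qquad \varphi=V\psi=\mathbf 1_Z-Y^h\mathbf 1_Z-Y'^{\,h}\mathbf 1_Z+Y^hY'^{\,h}\mathbf 1_Z .$$
The first term of $\varphi$ lies in rows $0,\dots,h-1$, the two negative terms in rows $h,\dots,2h-1$, and the last term in rows $2h,\dots,3h-1$. Thus $\varphi$ is supported in $R^*$, is at most 1 everywhere, and equals $\mathbf 1_Z$ on $R$.

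Set $\ell^0=K_1\mathbf 1-K\widehat{H\psi}$, where $K_1$ is the least integer for which all entries exceed $D$. By (3.1), $s_i(\ell^0)=K(1-\widehat\varphi_i)$. Hence
$$s(\ell^0)\ge0,\qquad s(\ell^0)=0\ \text{ on }\pi(Z),\qquad s(\ell^0)=K\ \text{ on }\pi(R\setminus Z). \tag{3.2}$$

For $\zeta\in Q$, the length of edge $\pi(\zeta)$ will range over $\ell^0_{\pi(\zeta)}+I_\zeta$. Every other edge $j$ is fixed at $\ell^0_j$. The admissible length vectors are thus $\tilde\ell=\ell^0+\widehat\delta$ with $\delta(\zeta)\in I_\zeta$ for all $\zeta$. They are positive. Since $|s_i(\widehat\delta)|\le2mm'D<K$, they all satisfy
$$s(\tilde\ell)>0\quad\text{on }\pi(R\setminus Z). \tag{3.3}$$
In particular $s_1(\tilde\ell)>0$. By Proposition 2.1, feasibility is equivalent to $s(\tilde\ell)\ge0$ for both parities of $k$.

*The costs.* Define integers $\gamma_j$ by
$$\Phi(w):=\sum_{L\in\mathcal L}\sum_{\zeta\in L^\circ}s_{\pi(\zeta)}(w)=\sum_j\gamma_jw_j .$$
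If $\gamma_j\ge0$, let the initial length $\ell_j$ be the lower end of its range and allow only increases. Otherwise let it be the upper end and allow only decreases. Put $c_j^\pm=|\gamma_j|$.

A modification is now determined by $\tilde\ell$ and costs $\Phi(\tilde\ell)-\Phi(\ell)$. A feasible one therefore costs at least $C=-\Phi(\ell)$, with equality exactly when $s(\tilde\ell)$ vanishes on every $\pi(L^\circ)$. This proves (1).

*Solutions give modifications of cost $C$.* Let $u$ be a solution and $\tilde\ell=\ell^0+\widehat{Hu}$. As $(0,0)\notin Q'$, equation (3.1) gives $s(\tilde\ell)=s(\ell^0)+\widehat{Vu}$. This vector is nonnegative outside $\pi(R)$ by (3.2), and on $\pi(R\setminus Z)$ by (3.3). At $\pi(\zeta)$ with $\zeta\in Z$ it equals $Vu(\zeta)$, which is nonnegative and vanishes on the lines. So $\tilde\ell$ is feasible and has cost $C$.

*Modifications of cost $C$ give solutions.* Let $\tilde\ell=\ell^0+\widehat\delta$ be feasible with cost $C$. Define
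$$u(x,y)=\sum_{x'\le x}(x-x'+1)\,\delta(x',y),\qquad g(\zeta)=s_{\pi(\zeta)}(\widehat\delta).$$
Then $Hu=\delta$, and $u$ vanishes if $x\le1$ or $y\notin\{2,\dots,N\}$. Each row of $u$ is affine for $x\ge N-1$. By (3.2), $g=0$ on every $L^\circ$ and $g\ge0$ on $Q^+$.

By (2.2) we have $Hg(\zeta)=\widehat{V\delta}_{\pi(\zeta)}$. The function $V\delta$ is supported in $R$, where $\pi$ is injective. Hence $H(g-Vu)=0$ on $R$. In rows $1,\dots,N+3$, both $g$ and $Vu$ vanish in columns 0 and 1. It follows that
$$g=Vu\quad\text{on }\{0,\dots,2N+1\}\times\{1,\dots,N+3\}. \tag{3.4}$$

We show by induction on $y\le N$ that $u(x,y)=0$ for $x\ge N-1$. This holds for $y\le1$. If it holds for the two rows preceding $y$, then
$$u(x,y)=Vu(x,y)=g(x,y)=0\qquad\text{for }x=N+1,\,N+2.$$
Since row $y$ is affine for $x\ge N-1$, it vanishes there.

Thus $u$ has finite support, and $Vu$ vanishes outside $Q'$. By (3.4), $u$ satisfies the conditions on $\mathcal L$ and $Q^+$. It is the only finitely supported function with $Hu=\delta$. This proves (2).

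*Uniform costs.* Assume $M\ge kN$, and note that $m\ge7N$. Regard $x+my$ as an integer. The indices $j$ of cells of $Q$ lie in $[2m+2,\,mN+N]$. The indices $i$ of cells of $Z$ lie in $[0,\,m(N+4)]$. Therefore $|i-j|\le m(N+4)\le M-k$, and $A_{ij}=a_{i-j}$ without reduction modulo $M$. In particular $A_{0j}=0$.

The indices of $L^\circ$ form an arithmetic progression, with difference $m$ for a column and $m'$ for a diagonal. Its first term is at most $m+N+2\le j$. Its last term is at least $m(N+3)\ge j+k-2$. By Lemma 2.2, every column contributes $m'$ to $\gamma_j$ and every diagonal contributes $m$.

Hence $\gamma_j$ has the same positive value $\gamma$ for all $j\in\pi(Q)$, and the instance is increase-only. Divide the costs and $C$ by $\gamma$, and give the fixed edges cost 1. Since $\Phi(\ell^0)=0$, the new threshold is the integer $\sum_j(\ell_j^0-\ell_j)$. $\square$

*Proof of Theorem 3.1.* Choose an integer $c_0$ such that the pattern of Lemma 3.5 always has $15N<c_0n$. Apply Lemma 3.6 and mark the edges $\pi(\zeta_i)$. This proves (1). If $\mu\ge2c_0n$, then $M\ge kN$, and $\omega\ge c_0n$ by Lemma 2.3. Since $I_{\zeta_i}=[0,\bar\xi_i]$, the increase of the $i$-th marked edge is $\xi_i$. This proves (2). $\square$

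**Corollary 3.7.** *Consider uniform-cost increase-only instances on cycles, with integer data and with $k$ part of the input. The following statements hold, also when the parity of $k$ is prescribed.*

(1) *Every nonempty rational polytope is realized by a projection that is injective on the optimal set. In particular, every positive integer occurs as a denominator in a unique optimal solution.*

(2) *Deciding whether there is a feasible modification of cost at most a given integer is P-complete under logarithmic-space reductions.*

(3) *If this question can be decided with $O(M^\alpha)$ arithmetic operations for all $k$, where $\alpha\ge1$, then emptiness of a standard polytope of order $n$ can be decided with $O(n^{2\alpha})$ arithmetic operations.*

*Proof.* We use Theorem 3.1(2) with $k\in\{2c_0n,2c_0n+1\}$ and $M=k^2$.

For (1) we follow the coefficient reduction in [4, 9]. Translate the polytope into the nonnegative orthant by an integer vector, clear denominators and add slack variables. Starting from each variable $\eta_0$, the equations $\eta_t'=\eta_t$ and $\eta_{t+1}=\eta_t+\eta_t'$ produce its multiples by powers of 2. Binary expansion then leaves only coefficients $0,\pm1$. All new variables are bounded nonnegative affine functions of the old ones. Padding with zero rows or with variables fixed at zero gives a standard polytope. The statement on denominators follows from the polytopes $\{1/t\}$.

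For (2), membership in P follows from (2.1) and the polynomial solvability of linear programming [15]. For hardness we use the usual encoding of the P-complete circuit value problem; see [6]. Take variables in $[0,1]$ and fix the inputs. Encode $z=\neg x$ by $x+z=1$, and $z=x\wedge y$ by $z\le x$, $z\le y$, $z\ge x+y-1$. Require output 1. With slack variables and padding this is a standard polytope, which is nonempty exactly when the circuit accepts. Our grid is assembled from copies of fixed pieces. Every number in the resulting instance is polynomially bounded and is obtained from the pattern by a bounded nesting of sums, products and maxima. The reduction therefore uses logarithmic space.

For (3), note that $M=O(n^2)$. The instance is constructed with $O(n^2)$ operations, since $\psi$ can be computed by running sums. $\square$

## 4. Dependence of the problem on M and k

### 4.1. The polytopes that a given cycle can realize

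**Theorem 4.1.** *For all $M\ge3$ and $2\le k\le M$,*
$$\Bigl\lfloor\frac{\omega}{c_0}\Bigr\rfloor\le\nu(M,k)\le230\,\omega,\qquad \Bigl\lfloor\frac{\mu}{2c_0}\Bigr\rfloor\le\nu_1(M,k)\le310\,\mu .$$

The lower bounds follow from Theorem 3.1. For the upper bounds we order the edges so that few linear conditions connect any initial segment with its complement. We compare this with a polytope whose coordinates admit no such order. The comparison is the one used for the trellis complexity of linear codes; see Kashyap [10]. The polytope comes from the Gilbert–Varshamov argument.

**Lemma 4.2.** *Let $n\ge50$ and $d=\lfloor n/10\rfloor$. There is a matrix $B\in\{0,1\}^{\lfloor n/2\rfloor\times n}$ such that, for every set $J$ of $d$ coordinates, the real kernel of $B$ contains no nonzero vector supported in $J$ and projects onto $\mathbb R^J$.*

*Proof.* Choose $B$ uniformly at random over $\mathbb F_2$. At most $2^{0.47n}$ binary vectors have weight at most $d$. Consider the events that $Bx=0$ for a nonzero such vector $x$, and that $y^TB$ has weight at most $d$ for some $y\ne0$. Their total probability is at most
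$$2^{0.47n}\bigl(2^{-\lfloor n/2\rfloor}+2^{\lfloor n/2\rfloor-n}\bigr)\le(\sqrt2+1)\,2^{-0.03n}<1 .$$
Fix $B$ for which neither event occurs.

If the real kernel contained a nonzero vector supported in $J$, it would contain such an integer vector with coprime entries. Reduction modulo 2 excludes this. If the projection were not onto, some vector $y^TB$ with $y\ne0$ would be supported in $J$. We could take $y$ integral with coprime entries, and reduction modulo 2 excludes this as well. $\square$

After zero rows are added to $B$, the set
$$\mathcal P_n=\{\xi: B\xi=B\mathbf 1,\ 0\le\xi\le2\cdot\mathbf 1\}$$
is a standard polytope of order $n$. Its affine hull is parallel to $\ker B$.

Suppose that an instance realizes $\mathcal P_n$. Its optimal set is the union of the optimal faces of at most two linear programs. The projection of one of these faces has the same dimension as $\mathcal P_n$. After shifting the numbering if necessary, this is the optimal face of (2.1).

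Let $Z\subseteq\mathbb Z_M$ now denote the set of indices $i$ with $s_i=0$ on the whole face. Let $F$ be the set of indices $j$ such that $p_j$ or $q_j$ lies strictly between its bounds somewhere on the face. Put $T_{ij}=A_{ij}-A_{0j}$, and write $T[I,J]$ for the submatrix with rows $I$ and columns $J$. The affine hull of a face is defined by the constraints that are tight on it. Hence the affine hull of its length vectors is parallel to
$$\mathcal K=\{\delta\in\mathbb R^{\mathbb Z_M}:\ \delta=0\text{ outside }F,\ \ T\delta=0\text{ on }Z\},$$
and the projection of $\mathcal K$ to the marked edges is $\ker B$.

**Lemma 4.3.** *In this situation, let $S\subseteq\mathbb Z_M$ contain exactly $d$ marked edges. Then*
$$d\le\operatorname{rank}T[Z\setminus S,\,F\cap S]+\operatorname{rank}T[Z\cap S,\,F\setminus S]. \tag{4.1}$$

*Proof.* Let $J$ be the set of marked edges in $S$. Write $\delta\in\mathcal K$ as $\delta'+\delta''$, with $\delta'$ supported in $S$ and $\delta''$ outside $S$. The conditions $T\delta'=0$ on $Z\setminus S$ and $T\delta''=0$ on $Z\cap S$ define a subspace $\mathcal K'$ of $\mathcal K$. Its codimension is at most the right-hand side of (4.1).

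For $\delta\in\mathcal K'$ we have $\delta'\in\mathcal K$. The projection of $\delta'$ lies in $\ker B$ and is supported in $J$, so it is zero. Thus $\mathcal K'$ lies in the kernel of the projection $\mathcal K\to\mathbb R^J$. This projection is onto, so $\mathcal K'$ has codimension at least $d$. $\square$

For $E\subseteq\mathbb Z_M$ put
$$\Delta_E(i)=\{i,i-1,i-2\}\cup\bigl(\{i-m,\,i-m',\,i-k\}\cap E\bigr).$$
We say that $S$ *splits* $i$ if $\Delta_E(i)$ meets both $S$ and its complement $S^c$.

**Lemma 4.4.** *If $S$ and $S^c$ are nonempty, then $\operatorname{rank}A[S^c,E\cap S]+\operatorname{rank}A[S,E\setminus S]$ is at most the number of split indices.*

*Proof.* Suppose that $i\in S^c$ is not split. Then $i-1,i-2\in S^c$. By (2.2), row $i$ of $A[S^c,E\cap S]$ is twice row $i-1$ minus row $i-2$. Going around the cycle from an element of $S$, we see that the split rows in $S^c$ span all rows of this matrix. In the same way, the split rows in $S$ span the rows of the second matrix. $\square$

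**Lemma 4.5.** *Let $r$ attain the minimum defining $\omega$, and put $\rho(i)=2ri\bmod M$. Then $\|\rho(i)-\rho(i-t)\|\le4\omega$ for $t\in\{1,2,m,m',k\}$. Any $w+1$ cyclically consecutive residues have at most $w+2\omega$ preimages under $\rho$.*

*Proof.* The five differences are $2r$, $4r$, $rk-r\theta$, $rk+r\theta$ and $2rk$, which gives the first claim. The values of $\rho$ are the multiples of $g=\gcd(2r,M)\le2\omega$, each taken $g$ times. The given residues include at most $w/g+1$ of these values. $\square$

*Proof of Theorem 4.1.* The upper bounds exceed 50, so suppose that an instance realizes $\mathcal P_n$ with $n\ge50$. Every linear order on $\mathbb Z_M$ has an initial segment $S$ with exactly $d$ marked edges.

*Case 1: general costs.* Take $E=\mathbb Z_M$ and order the indices by $\rho$, breaking ties arbitrarily. Let $\rho_0$ be the value of $\rho$ at the last element of $S$. If $\rho(i)$ has cyclic distance more than $4\omega$ from both 0 and $\rho_0$, then $i$ is not split. By Lemma 4.5, at most $20\omega$ indices are split.

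The matrices $T$ and $A$ differ by a matrix of rank one. Lemmas 4.3 and 4.4 therefore give $d\le20\omega+2$, and so $n\le10d+9\le230\omega$.

*Case 2: uniform costs.* Identify $\mathbb Z_M$ with $\{1,\dots,M\}$. Let $E=\{1,\dots,M-k+1\}$ be the set of edges outside $P_0$. We first show that
$$\operatorname{rank}T[Z,\,F\setminus E]\le4. \tag{4.2}$$

By strict complementarity [15], program (2.1) has optimal dual multipliers $\lambda_i\ge0$ that are positive exactly on $Z$. Complementary slackness and the unit costs give
$$\sum_{i\in Z}\lambda_iT_{ij}\in\{1,-1\}\qquad\text{for all }j\in F. \tag{4.3}$$
Divide the edges $j=M-t$ of $P_0$ into two halves, given by $0\le t<m$ and $m\le t\le k-2$. Along each half, $A_{0j}$ changes by exactly 1 per step in a fixed direction, while every $A_{ij}$ changes by at most 1. So $T_{ij}$ is monotone in $j$ along each half, in the same direction for all $i$. This monotonicity was observed for $k=M$ in [13, Lemma 4.21].

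Since the multipliers are positive on $Z$, two columns in the same half with the same sum in (4.3) coincide on $Z$. There are two halves and two possible sums, which proves (4.2).

For $i\ge3$, the members of $\Delta_E(i)$ arise without reduction modulo $M$. Indeed, a nonpositive number among $i-m,i-m',i-k$ is at least $3-k$, so it represents an edge of $P_0$. We now use one of two orders.

- In the natural order of $\{1,\dots,M\}$, an initial segment splits at most $k$ indices $i\ge3$.
- Alternatively, order the indices by their residues in $\{0,\dots,m-1\}$ modulo $m$. For $i\ge3$, every member of $\Delta_E(i)$ is congruent to $i$, $i-1$ or $i-2$. If the last element of $S$ has residue $r_0$, a split index $i\ge3$ is congruent to one of $0,1,r_0,r_0+1,r_0+2$. As $m\ge k/3$, there are at most $5\lceil M/m\rceil\le20M/k$ such indices.

In one of these orders, at most $20\mu+2$ indices are split. On the columns in $E$ we have $T=A$. By (4.2), the other columns add at most 4 to each rank in (4.1). Hence $d\le20\mu+10$ and $n\le310\mu$. $\square$

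**Remark 4.6.** For $k=2,3,M$ we have $\omega\le3$, so the cases treated combinatorially in [13] have bounded $\nu$. The same holds for $k=\lfloor M/2\rfloor$, and whenever $k/M$ is within $O(1/M)$ of a fraction with bounded denominator. In contrast, let $k$ and $M$ be consecutive Fibonacci numbers. The partial quotients of $k/M$ are bounded, so $\omega=\Theta(\sqrt M)$, while $\mu\le2$. For these pairs $\nu$ has the largest possible order of growth and $\nu_1$ is bounded.

### 4.2. Solution approach for small ω

We use the following result. The notation $\widetilde O$ hides polylogarithmic factors, and time counts arithmetic operations.

**Proposition 4.7** (Dong, Lee and Ye [7, Theorem 1.1]). *Consider $\min\{c^Tx:\Gamma x=b,\ l\le x\le u\}$ with $n$ variables and $\Gamma$ of full row rank. Join two rows if they have a nonzero entry in a common column, and suppose that a tree decomposition of this graph of width $\tau$ is given. Suppose that some feasible point has distance at least $r>0$ from all its bounds. Put $R=\|u-l\|_2$. For $0<\varepsilon'\le1/2$, a feasible point with value within $\varepsilon'\|c\|_2R$ of the minimum can be found in expected time $\widetilde O(n\tau^2\log(R/(\varepsilon'r)))$.*

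**Theorem 4.8.** *Consider a feasible instance with integer data at most $U$ and optimal cost $C^*$, and let $0<\varepsilon\le1/2$. In expected time $\widetilde O(M\omega^2\log(MU/\varepsilon))$ one can find a modification within the bounds that costs at most $C^*+\varepsilon$ and gives $f(v^*)\le\min f+\varepsilon$.*

*Proof.* Put $\Lambda=M(2MU^2+1)/\varepsilon$. With $\tilde\ell=\ell+p-q$ and $\sigma_0=0$, consider
$$\begin{aligned}\min\quad&\sum_j(c_j^+p_j+c_j^-q_j)+\Lambda\sum_i(\eta_i^++\eta_i^-)\\ \text{s.t.}\quad&\sigma_i-2\sigma_{i-1}+\sigma_{i-2}-\bigl(\tilde\ell_i-\tilde\ell_{i-m}-\tilde\ell_{i-m'}+\tilde\ell_{i-k}\bigr)=\eta_i^+-\eta_i^-\quad(i\in\mathbb Z_M),\\ &0\le p\le\bar p,\quad0\le q\le\bar q,\quad0\le\sigma_i\le M^2U,\quad0\le\eta_i^\pm\le4M^2U.\end{aligned}\tag{4.4}$$
Delete the fixed variables. The columns of $\eta^+$ give full row rank. Put $p,q,\sigma$ at the midpoints of their ranges. Each left-hand side then has absolute value at most $2M^2U$, so we can choose $\eta_i^\pm\in[M^2U,3M^2U]$. This feasible point has distance at least $1/2$ from all bounds.

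Two distinct rows share a variable only if their indices differ by one of $1,2,m,m',k$ modulo $M$. Find the map $\rho$ of Lemma 4.5 by trying all $r\le\sqrt M$, and sort the rows by the key $\|\rho(i)\|$. The keys of adjacent rows differ by at most $4\omega$. At most $12\omega$ rows have keys in an interval of that length. This order therefore gives a path decomposition of width at most $12\omega$.

By Proposition 4.7, we can solve (4.4) with additive error $\varepsilon$ in the stated time. For even $k$, do so for both numberings and keep the solution of smaller value. By (2.2), every feasible solution of (2.1) extends to one of (4.4) with $\sigma=s(\tilde\ell)$ and $\eta^\pm=0$. The value obtained is thus at most $C^*+\varepsilon\le2MU^2+1$. This proves the bound on the cost and gives $\sum_i(\eta_i^++\eta_i^-)\le\varepsilon/M$.

The vector $\sigma-s(\tilde\ell)$ vanishes at index 0. The absolute values of its second differences sum to at most $\varepsilon/M$. Its first differences sum to zero around the cycle, so each has absolute value at most $\varepsilon/M$. Hence $s_i(\tilde\ell)\ge\sigma_i-\varepsilon\ge-\varepsilon$ for all $i$. By Proposition 2.1,
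$$f(v^*)\le(A\tilde\ell)_0\le\min f+\varepsilon. \qquad\square$$

For $k=M$, this gives a high-accuracy algorithm in nearly linear expected time for the inverse 1-median problem on an unweighted cycle, with arbitrary nonnegative costs and both directions of modification. The quadratic algorithm of [13] is exact, but assumes uniform costs and one direction.

## 5. Conclusions

Every nonempty rational polytope occurs, up to affine isomorphism, as the optimal set of an inverse anti-$k$-centrum problem on an unweighted cycle, even with uniform costs and only increases. For given $M$ and $k$ we proved $\nu+1=\Theta(\omega)$ and $\nu_1+1=\Theta(\min\{k,M/k\})$. Both estimates are unconditional.

The upper bounds concern realization by coordinate projections and do not rule out other kinds of reductions. In particular, we have not determined whether the decision problem is P-complete for some fixed $k$. We also leave open whether bounded $\omega$ allows an exact combinatorial algorithm with a nearly linear number of arithmetic operations.
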